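# The depth needed to break a representation that is fair under the sigmoid IPM

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial learning of fair representation usually relies on a deep discriminator. Kim et al. (2022) replaced it with one sigmoid neuron and observed little loss of fairness. Known guarantees for the resulting sigmoid integral probability metric (IPM) either concern shallow or very smooth prediction models, or have exponents that vanish as the dimension grows. We determine how much a deep network trained by gradient methods can detect beyond one neuron.

Suppose the sigmoid IPM between the two groups is at most $\epsilon$. We prove that a randomly initialized ReLU classifier with $L$ hidden layers has a demographic parity gap of order at most $\epsilon^{c/L}$. This holds in every dimension, at every width, and for arbitrary bounded group distributions. Two standard ways of training the network to expose the sensitive variable then need resources $\epsilon^{-\Omega(1/L)}$.

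The dependence on depth is sharp. For an explicit representation, gradient descent recovers the sensitive variable with resources $L^{O(1)}\epsilon^{-O(1/L)}$. Normalizing the representation removes this advantage of depth.

## 1. Introduction

Learning fair representation (LFR) seeks an encoding of the data whose distribution is nearly the same in each sensitive group. The encoder is commonly trained against a discriminator (Edwards & Storkey, 2016; Madras et al., 2018). It is then audited by training a fresh network to predict the sensitive variable. Such audits often recover information that the original discriminator missed (Elazar & Goldberg, 2018).

Kim et al. (2022) proposed a discriminator consisting of one sigmoid neuron. They proved that it controls the fairness of linear, Barron and certain analytic prediction models. Their experiments suggest more, since it competes with neural discriminators and works well with nonlinear heads. This raises the question of whether a deep adversary is really stronger than one neuron.

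A bound that is uniform over deep networks cannot explain these observations. As Section 4.3 shows, a small network can separate the groups perfectly while the sigmoid IPM is exponentially small in the dimension. An adversary, however, has to find such a network by training.

We show that the cost of doing so is governed by the ratio $\log(1/\epsilon)/L$. Adversaries of bounded depth are at most polynomially stronger than one neuron. Adversaries of depth about $\log(1/\epsilon)$ can be exponentially stronger.

The reason is geometric. A one-dimensional projection blurs the length of a high-dimensional vector. A deep random ReLU network preserves lengths while shrinking angles to order $1/L$, so it can measure lengths with resolution $1/L$. Our main theorem shows that it gains nothing beyond this, whatever its width and biases.

Section 2 reviews related works, and Section 3 describes the adversaries. Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A. Our contributions are the following.

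- We give a dimension-free and distribution-free fairness guarantee for thresholded deep ReLU networks at initialization.
- We extend it to adversaries that train all of their layers, with either an IPM objective or the cross-entropy.
- We construct a matching example, which also separates gradient-trained networks of different depths.

## 2. Related works

**Guarantees for parametric IPMs.** Park et al. (2025) bound the gap of a $\beta$-Hölder head on $\mathbb R^m$ by a one-neuron ReLU IPM raised to the power $2\beta/(m+3)$, when $\beta<(m+3)/2$. Gerber et al. (2023) bound the total variation between $\beta$-smooth densities by the halfspace distance raised to the sharp power $2\beta/(2\beta+m+1)$. Quantitative Cramér–Wold theorems for the Wasserstein distance also have exponents of order $1/m$ (Bobkov & Götze, 2024; Niles-Weed & Shkrob, 2026). Our exponent depends on the depth and not on $m$.

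**Depth and gradient descent.** Eldan & Shamir (2016) used oscillating radial functions to separate two hidden layers from one. Our example follows their idea. Safran & Lee (2022) and Nichani et al. (2023) obtained separations between these two depths in which the deeper network is trained. Separations of expressive power at larger constant depths face barriers from circuit complexity (Vardi & Shamir, 2020).

The closest work is Malach et al. (2021). Under regularity assumptions, they show that a target learned by gradient descent on a deep network is weakly approximable by a three-layer network. For the adversaries studied here, we replace that network by one neuron and find the depth at which this stops being possible. Abbe et al. (2022) prove hardness of learning from small initial alignment on the Boolean cube. Barzilai (2026) separates learned features from fixed features, which is a different comparison.

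**Random networks.** On the sphere, deep and shallow ReLU kernels have equivalent reproducing kernel Hilbert spaces (Bietti & Bach, 2021; Chen & Xu, 2021). Those results concern infinite width and fixed dimension.

We borrow the ReLU correlation map and Hermite expansions from Cho & Saul (2009) and Daniely et al. (2016). The decay of angles with depth is studied by Hayou et al. (2019). Comparing training with a process driven only by noise is due to Abbe & Sandon (2020). Lemma A.5 follows the stability arguments of Allen-Zhu et al. (2019). The main new tool is Lemma A.4, a holomorphic approximation of a finite network as a function of the length of its input.

## 3. Auditing a fair representation with a deep network

### 3.1 Notations and preliminaries

**Notations.** Let $\mathbb P_s$ be the law of the representation $\mathbf Z=h(\mathbf X,S)$ given $S=s\in\{0,1\}$. We assume only that both laws are supported in the unit ball of $\mathbb R^m$. In particular, they may be empirical distributions. Put
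$$\nu=\mathbb P_1-\mathbb P_0,\qquad \mathbb M=(\mathbb P_0+\mathbb P_1)/2 .$$
With $\sigma$ the sigmoid function, the sigmoid IPM is
$$d_{\mathcal V_{sig}}(\mathbb P_0,\mathbb P_1)=\sup_{\theta,\mu}\Big|\int\sigma(\theta^\top z+\mu)\,d\nu(z)\Big| .$$
A sigmoid is a mixture of halfspace indicators, and each such indicator is a pointwise limit of sigmoids. Hence this IPM equals the supremum of $|\nu(H)|$ over halfspaces $H$.

**Fairness for DP.** For a prediction model $f$ and a threshold $\tau$, the signed demographic parity (DP) gap is
$$\Delta_\tau(f)=\mathbb P_1(f>\tau)-\mathbb P_0(f>\tau).$$

**Networks.** Fix $\alpha\in[0,1)$ and let $\psi(u)=\sqrt{2/(1+\alpha^2)}\,\max(u,\alpha u)$. This covers the ReLU and the LeakyReLU. A network with $L$ hidden layers of width $n$ is given by
$$x_0=z,\qquad g_l=W_l\,(a_lx_{l-1},\,b_l),\qquad x_l=\psi(g_l)/\sqrt n,\qquad f_W(z)=g_{L+1}.$$
The matrices $W_1,\dots,W_L$ have $n$ rows, and $W_{L+1}$ has one. Their last columns are the biases. Unless stated otherwise, all entries are initialized as independent standard Gaussians.

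The numbers $a_l,b_l>0$ are fixed scales, and $a_l=1$ gives the initialization of He et al. (2015) between hidden layers. Put $\bar Q_0=1$ and $\bar Q_l=a_l^2\bar Q_{l-1}+b_l^2$. For $R\ge1$, the scales are *$R$-regular* if
$$b_l\ge1/R\quad\text{and}\quad \bar Q_l\le R^2\qquad(1\le l\le L+1).$$
It follows that $\mathbb Ef_W(z)^2\le R^2$ and that every product of consecutive $a_l$ is at most $R^2$.

Throughout, $c,C>0$ depend only on $\alpha$ and may change from line to line. Parameters are measured in the Euclidean norm. Gradients are computed by backpropagation, with any fixed value of $\psi'(0)$ between the two slopes.

### 3.2 Description of the adversaries

Both adversaries use deterministic step sizes $\eta_{t,l}\ge0$, which may depend on the time and the layer.

**The IPM adversary.** Let $\phi$ be twice differentiable with $|\phi'|,|\phi''|\le1$. The objective is
$$F(W)=\int\phi(f_W)\,d\nu .$$
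The identity gives the mean DP gap. The sigmoid gives the group-normalized $L_1$ objective of Madras et al. (2018). The adversary runs
$$W_l^{t+1}=W_l^t+\eta_{t,l}\big(\nabla_{W_l}F(W^t)+\varsigma\,\xi_l^t\big),\qquad t<T,$$
with independent standard Gaussian $\xi_l^t$ and a noise level $\varsigma>0$. We require $\varsigma^2\sum_t\eta_{t,l}^2\le1/L$ for every $l$, so that the noise does not overwhelm the initialization. Large steps are allowed when $\varsigma$ is small.

**The cross-entropy adversary.** This adversary starts with its last layer equal to zero. It runs gradient descent, without noise, on
$$\mathrm{CE}(W)=\tfrac12\int\log(1+e^{-f_W})\,d\mathbb P_1+\tfrac12\int\log(1+e^{f_W})\,d\mathbb P_0 .$$
The chance level is $\log2$. We require the stable step size $\eta_{t,L+1}\le10^{-3}R^{-2}$ in the last layer only.

## 4. Theoretical studies of deep adversaries

In Sections 4.1, 4.2 and 4.4, the scales are $R$-regular and $d_{\mathcal V_{sig}}(\mathbb P_0,\mathbb P_1)\le\epsilon$ for some $\epsilon\in(0,1]$.

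### 4.1 DP-fairness of a network at initialization

**Theorem 4.1.** *For all $m,n,L\ge1$ and $\tau\in\mathbb R$,*
$$\big(\mathbb E\,\Delta_\tau(f_W)^2\big)^{1/2}\le CLR\,\epsilon^{c/L}.$$

The bound involves neither the dimension nor the width. Its proof uses only the mean square gap of halfspaces with a random direction. The conclusion therefore holds even if the best neuron has a large gap, provided that a random neuron does not.

From now on, statements about gradients and training assume $n\ge L^4$. We let $B$ be any number with $B\ge\max(2,n,R)$.

**Proposition 4.2.** *At initialization, $\mathbb E|F(W)|+\mathbb E\|\nabla F(W)\|\le B^C\epsilon^{c/L}$.*

Take $\phi$ to be the identity. Every linearized head $f_W+\langle\nabla f_W,X\rangle$ has mean DP gap at most $|F|+\|X\|\,\|\nabla F\|$. Proposition 4.2 thus covers all such heads at once, whatever labels they are fitted to.

### 4.2 DP-fairness of trained networks

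The next two theorems concern the network itself, with all layers trained.

**Theorem 4.3.** *For every $\tau$, the IPM adversary satisfies*
$$\mathbb E\,|\Delta_\tau(f_{W^T})|\le(1+T/\varsigma)\,B^C\epsilon^{c/L}.$$

**Theorem 4.4.** *Suppose the step sizes of the cross-entropy adversary are at most $B$. With probability at least $0.99$, for all $t\le B^{-C}\epsilon^{-c/L}$,*
$$\int|f_{W^t}|\,d\mathbb M\le\epsilon^{c/L}\qquad\text{and}\qquad \mathrm{CE}(W^t)\ge\log2-\epsilon^{c/L}.$$

Theorem 4.4 says that the predicted probabilities stay near $1/2$. It makes no claim about the sign of the very small score.

### 4.3 Sharpness of the dependence on depth

Let $m\ge4$, and draw $I$ from the binomial law with parameters $m$ and $1/2$. Define
$$S=I\bmod2,\qquad \mathbf Z\mid I\ \text{ uniform on }\Big\{z\in\mathbb R^m:\ |z|^2=\tfrac12+\tfrac{I}{2m}\Big\}.\tag{1}$$
Two hidden layers of width $O(m^2)$ can compute $S$ from $\mathbf Z$. The first approximates each $z_i^2$ within $1/(10m^2)$, and the second applies a zigzag function to the sum.

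**Theorem 4.5.** *The representation (1) satisfies $d_{\mathcal V_{sig}}(\mathbb P_0,\mathbb P_1)\le Ce^{-cm}$. Let $L\ge2$ and $N_*=L^Ce^{Cm/L}$. Take*
$$a_l=1,\qquad b_1=\dots=b_{L-1}=c_0L^{-2},\qquad b_L=b_{L+1}=1,$$
*where $c_0>0$ is a small constant, and put $R=L^2/c_0$. For $n\ge N_*$ the following hold.*

1. *At initialization, $\mathbb E\,\Delta_0(f_W)^2\ge1/N_*$.*
2. *Let the cross-entropy adversary train only its last layer, with step size $10^{-3}R^{-2}$, for $T\ge N_*$ steps. With probability at least $0.99$, it reaches $\mathrm{CE}\le10^{-3}$ and $\Delta_0\ge0.99$.*

Part 1 shows that the order $1/L$ of the exponent in Theorems 4.1 and 4.3 is optimal. Part 2 does the same for Theorem 4.4.

Define the *cost* of a cross-entropy adversary as the largest of $n$, $R$, $T$ and its step sizes. Say that it *succeeds* if it reaches $\mathrm{CE}\le1/2$ with probability at least $1/2$.

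**Corollary 4.6.** *Let $0<\epsilon\le1/2$ and $L\ge2$. Against any representation with sigmoid IPM at most $\epsilon$, success at depth $L$ costs at least $\epsilon^{-c/L}$. There is one such representation against which, for every $L\ge2$, success costs at most $L^C\epsilon^{-C/L}$.*

For (1), depth $m/\log m$ succeeds at polynomial cost, while every depth $o(m/\log m)$ needs superpolynomial cost. This separation is caused by training, since two hidden layers already express the target.

### 4.4 Normalized representations

**Proposition 4.7.** *If $|z|$ is constant $\mathbb M$-almost surely, the bound in Theorem 4.1 can be replaced by $CR\,\epsilon^{1/10}$. Proposition 4.2 and Theorems 4.3 and 4.4 then hold with $c$ in place of $c/L$.*

Thus, after projection onto a sphere, one neuron controls both adversaries at every depth, up to polynomial losses.

## 5. Conclusion

We determined how depth changes the protection given by the sigmoid IPM. In the worst case over representations, the cost of breaking it is $\epsilon^{-\Theta(1/L)}$, up to a polynomial in $L$. The advantage of depth comes from the length of the representation and disappears after normalization.

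The constants are not optimized, so the bounds describe a scaling law and do not give numerical certificates. We assume Gaussian initialization and full-batch gradients. We do not cover cross-entropy training from a nonzero last layer, or feature learning guided by other labels. In both settings the network can move without any signal from $S$.

## References

- Abbe, E., Cornacchia, E., Hązła, J., and Marquis, C. An initial alignment between neural network and target is needed for gradient descent to learn. ICML, 2022.
- Abbe, E. and Sandon, C. On the universality of deep learning. NeurIPS, 2020.
- Allen-Zhu, Z., Li, Y., and Song, Z. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- Barzilai, D. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
- Bietti, A. and Bach, F. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
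- Bobkov, S. G. and Götze, F. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276, 2024.
- Chen, L. and Xu, S. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
- Cho, Y. and Saul, L. Kernel methods for deep learning. NeurIPS, 2009.
- Daniely, A., Frostig, R., and Singer, Y. Toward deeper understanding of neural networks. NeurIPS, 2016.
- Edwards, H. and Storkey, A. Censoring representations with an adversary. ICLR, 2016.
- Elazar, Y. and Goldberg, Y. Adversarial removal of demographic attributes from text data. EMNLP, 2018.
- Eldan, R. and Shamir, O. The power of depth for feedforward neural networks. COLT, 2016.
- Gerber, P. R., Jiang, T., Polyanskiy, Y., and Sun, R. Density estimation using the perceptron. arXiv:2312.17701, 2023.
- Hayou, S., Doucet, A., and Rousseau, J. On the impact of the activation function on deep neural networks training. ICML, 2019.
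- He, K., Zhang, X., Ren, S., and Sun, J. Delving deep into rectifiers. ICCV, 2015.
- Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- Kim, D., Kim, K., Kong, I., Ohn, I., and Kim, Y. Learning fair representation with a parametric integral probability metric. ICML, 2022.
- Madras, D., Creager, E., Pitassi, T., and Zemel, R. Learning adversarially fair and transferable representations. ICML, 2018.
- Malach, E., Yehudai, G., Shalev-Shwartz, S., and Shamir, O. The connection between approximation, depth separation and learnability in neural networks. COLT, 2021.
- Nichani, E., Damian, A., and Lee, J. D. Provable guarantees for nonlinear feature learning in three-layer neural networks. NeurIPS, 2023.
- Niles-Weed, J. and Shkrob, J. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.
- Park, Y., Kim, K., Kong, I., and Kim, Y. ReLU integral probability metric and its applications. arXiv:2504.18897, 2025.
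- Safran, I. and Lee, J. D. Optimization-based separations for neural networks. COLT, 2022.
- Vardi, G. and Shamir, O. Neural networks with small weights and depth-separation barriers. NeurIPS, 2020.

## Appendix A. Theoretical proofs

We use two standard facts about Hermite expansions (Janson, 1997). Let $u$ be a square-integrable, Hilbert-valued function of a standard Gaussian vector. Write $u=\sum_ju_j$ by Hermite degree, and identify $u_j$ isometrically with its coefficient tensor.

First, if $G,G'$ are standard Gaussian vectors with coordinatewise correlation $\rho$, then
$$\mathbb E\langle u(G),u'(G')\rangle=\sum_j\rho^j\langle u_j,u'_j\rangle.\tag{A.1}$$

Second, let $W$ be a standard Gaussian matrix and $v$ a real unit vector. As a function of $W$, $u(Wv)$ has coefficient tensors $u_j\otimes v^{\otimes j}$. When $u$ has degree at most $D$, these tensors define a function $\mathcal I_vu$ of $W$ for every complex vector $v$. It is polynomial in $v$, and
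$$\|\mathcal I_vu\|\le\max(1,|v|)^D\,\|u\|.\tag{A.2}$$

We also use the correlation map $\kappa(\rho)=\mathbb E\psi(G)\psi(G')$ for scalar $G,G'$:
$$\kappa(\cos\theta)=\cos\theta+\frac{(1-\alpha)^2}{\pi(1+\alpha^2)}(\sin\theta-\theta\cos\theta).\tag{A.3}$$

### A.1 Proofs of Theorem 4.1 and Proposition 4.7

For a fixed input, write $(a_lx_{l-1},b_l)=\sqrt{Q_l}\,v_l$ with $|v_l|=1$. Put $G_l=W_lv_l$ and $\chi_l=|\psi(G_l)|^2/n$. The vectors $G_l$ are independent standard Gaussians, and
$$Q_{l+1}=a_{l+1}^2\chi_lQ_l+b_{l+1}^2,\qquad v_{l+1}=\frac{\big(a_{l+1}\sqrt{Q_l/n}\;\psi(G_l),\ b_{l+1}\big)}{\sqrt{Q_{l+1}}}.\tag{A.4}$$

Abbreviate $q=Q_1(z)\in[R^{-2},R^2]$ and $v=v_1(z)$. The decision $\mathbb I(f_W(z)>\tau)$ is a function $\Phi_q(G_1,W_2,\dots,W_{L+1})$, which (A.4) defines for all $q>0$. Let $\Phi_{q,j}$ be its part of degree $j$ in $G_1$. By (A.1),
$$\mathbb E\,\Delta_\tau(f_W)^2=\sum_{j\ge0}\Big\|\int\Phi_{q,j}\otimes v^{\otimes j}\,d\nu\Big\|^2.\tag{A.5}$$

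Lemma A.1 bounds such integrals when $\Phi_{q,j}$ is replaced by a complex power of $q$. Lemmas A.2–A.4 show that $\Phi_{q,j}$ is close to a holomorphic function of $q$, and hence to a mixture of these powers.

**Lemma A.1.** *For $\omega\in\mathbb R$, let $I_j(\omega)=\|\int q^{1/4+i\omega}v^{\otimes j}d\nu\|$. Then $I_j(\omega)\le2\sqrt R$ and*
$$I_j(\omega)\le C(j+1)\sqrt{R\epsilon}\,\exp\Big(C\min\Big\{|\omega|,\frac{\omega^2}{j+1}\Big\}\Big).$$

*Proof.* The first bound is immediate. Let $\zeta=\frac12+2i\omega$, and let $w$ be a standard Gaussian vector. The function $z\mapsto\sqrt q\,w^\top v$ is affine. The hypothesis and the inequalities of Minkowski and Chebyshev give
$$\|\nu(\sqrt q\,w^\top v>t)\|_{L^2(w)}\le\min(\epsilon,2R/t),\qquad t>0.$$
Since $u_+^\zeta=\zeta\int_0^\infty t^{\zeta-1}\mathbb I(u>t)\,dt$, we obtain
$$\Big\|\int q^{\zeta/2}(w^\top v)_+^\zeta\,d\nu\Big\|_{L^2(w)}\le C|\zeta|\sqrt{R\epsilon}.$$
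Projection onto degree $j$ gives $|c_j(\zeta)|\,I_j(\omega)\le C|\zeta|\sqrt{R\epsilon}$, where $c_j(\zeta)$ is the normalized Hermite coefficient of $u_+^\zeta$. Integration by parts for large $\operatorname{Re}\zeta$, followed by analytic continuation, yields
$$c_j(\zeta)=\frac{2^{(j-\zeta)/2-1}\,\Gamma(\zeta+1)}{\sqrt{j!}\;\Gamma(1+(\zeta-j)/2)}.\tag{A.6}$$

Put $x=j/2-1/4$. We have
$$|\Gamma(\zeta+1)|^2=\frac{\pi|\zeta|^2}{\cosh2\pi\omega},\qquad|\sin\pi(x-i\omega)|^2=\frac{\cosh2\pi\omega}2 .$$
The reflection formula and Stirling's formula therefore give
$$\frac{|c_j(\zeta)|}{|\zeta|}\ge\frac c{j+1}\,\frac{|\Gamma(x-i\omega)|}{|\Gamma(x)|}=\frac c{j+1}\prod_{k\ge0}\Big(1+\frac{\omega^2}{(x+k)^2}\Big)^{-1/2}.$$
Since $|x+k|\ge(j+k+1)/8$, the last product is at least $e^{-C\omega^2/(j+1)}$. By the product formula for $\sinh$, it is also at least $e^{-C|\omega|}$. ∎

**Lemma A.2.** *Let $u$ be a Hilbert-valued function on $\mathbb R^k$ with $\|u\|\le1$ pointwise. The Hermite truncation of $G\mapsto u(\sqrt q\,G)$ to degrees at most $D$ extends holomorphically in $q$ to $|\arg q|\le1/2$. Its norm is at most $\exp(Ck+D|\arg q|^2)$.*

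*Proof.* Take $0<\vartheta\le1/2$ and $\rho=\sqrt{1-\vartheta^2}$. By (A.1), multiplying the part of degree $j$ by $\rho^j$ produces the function
$$G\mapsto\int u(y)\,(2\pi q\vartheta^2)^{-k/2}\exp\Big(-\sum_i\frac{(y_i/\sqrt q-\rho G_i)^2}{2\vartheta^2}\Big)dy .$$
This is holomorphic in $q$. Let $\beta=|\arg q|\le\vartheta$. Integrating the modulus of the kernel bounds the function by
$$(\cos\beta)^{-k/2}\exp\Big(\frac{|G|^2\sin^2(\beta/2)}{2\vartheta^2\cos\beta}\Big)\le C^ke^{|G|^2/6},$$
whose $L^2$ norm is at most $C^k$. Truncating and undoing the multiplication costs at most $\rho^{-D}\le e^{D\vartheta^2}$. The extensions for different $\vartheta$ agree by uniqueness, so we may take $\vartheta=\beta$. For $\beta=0$ the bound is trivial. ∎

Put $A_l=a_2^2\cdots a_l^2$, with $A_1=1$. Let $\bar Q_l(q)$ be the value of $Q_l$ when every $\chi_k=1$. Then $\bar Q_l(q)=A_lq+\bar Q_l(0)$. The share of this variance that comes from the first layer is
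$$p_l(q)=A_lq/\bar Q_l(q).$$
The function $p_l(q)$ is nondecreasing, and $p_l(q)/q$ is nonincreasing.

Let $\mathcal T$ be the event that every product of consecutive $\chi_k$, $k\le L$, lies in $[1/e,e]$. On $\mathcal T$, both coefficients of the affine function $q\mapsto Q_l$ are within a factor $e$ of those of $\bar Q_l(q)$.

**Lemma A.3.** *Let $n\ge CL$ and $0<\vartheta\le1/(2L)$. Run (A.4) from $(q,G_1)$ and $(q,G_1')$ with the same later weights, where $G_1,G_1'$ have correlation $\rho_1=\sqrt{1-\vartheta^2}$. Put $\rho_l=v_l^\top v_l'$ for $l\ge2$. With probability at least $1-CLe^{-cn/L}$, the event $\mathcal T$ holds for both runs and*
$$1-\rho_l^2\ge c\,p_l(q)\,\vartheta^2\qquad(l\le L+1).$$

*Proof.* Put $V_l=Q_l'(1-\rho_l^2)$. For $l\ge2$, this is the squared distance from $(a_lx'_{l-1},b_l)$ to the line spanned by $(a_lx_{l-1},b_l)$. Deleting the last coordinate cannot increase this distance. Hence
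$$V_{l+1}\ge a_{l+1}^2\,Q_l'\,n^{-1}\operatorname{dist}\big(\psi(G_l'),\mathbb R\psi(G_l)\big)^2.$$

Condition on the earlier layers, suppose $|\rho_l|<1$, and write $\kappa=\kappa(\rho_l)$. The $n$ vectors
$$\Big(\psi(G_{l,i}),\ \frac{\psi(G'_{l,i})-\kappa\psi(G_{l,i})}{\sqrt{1-\kappa^2}}\Big)$$
are independent and have identity second moment matrix. They are uniformly subgaussian, because $\psi$ is Lipschitz and (A.3) gives $1-\kappa^2\ge c(1-\rho_l)$ and $1-\kappa\le1-\rho_l$.

Write their empirical second moment matrix as $I+E$. Then
$$n^{-1}\operatorname{dist}\big(\psi(G_l'),\mathbb R\psi(G_l)\big)^2=(1-\kappa^2)\xi_l,\qquad \xi_l=1+E_{22}-\frac{E_{12}^2}{1+E_{11}},$$
with $0/0=0$. Formula (A.3) also gives
$$\frac{1-\kappa(\rho)^2}{1-\rho^2}\ge e^{-C\sqrt{1-\rho^2}}.$$
Indeed, with $\rho=\cos\theta$, the ratio is $1-O(\theta)$ near $\theta=0$, is positive and continuous on $(0,\pi)$, and diverges at $\pi$. Therefore
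$$V_{l+1}\ge a_{l+1}^2V_l\,\xi_l\,e^{-C\sqrt{1-\rho_l^2}}.\tag{A.7}$$
If $|\rho_l|=1$, this holds trivially with $\xi_l=1$.

Bernstein's inequality gives $\Pr(\|E\|>t)\le Ce^{-cnt^2}$ for $t\le1$. On $\|E\|\le1/2$, we have $\log\xi_l=E_{22}+O(\|E\|^2)$. Replace $\log\xi_l$ by zero off this event. It then has conditional mean $O(1/n)$ and is conditionally subgaussian with variance proxy $O(1/n)$. The same applies to $\log\chi_l$ and $\log\chi_l'$.

By Azuma's inequality, outside an event of probability $CLe^{-cn/L}$, no replacement occurs and all partial sums of these three sequences lie in $[-1/2,1/2]$. In particular, $\mathcal T$ holds for both runs.

On this event, put $y_l^2=V_l/(A_lq)$. Then $y_1=\vartheta$ and $1-\rho_l^2\le e\,y_l^2$. Given $l$, let $k\le l$ be the last index with $y_k\ge\vartheta$. Multiply (A.7) from $k$ to $l-1$, bounding the square root by $1$ at index $k$ and by $C\vartheta$ afterwards. This gives
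$$y_l^2\ge\vartheta^2e^{-C-CL\vartheta-1}\ge c\,\vartheta^2 .$$
The claim follows from $Q_l'\le e\,\bar Q_l(q)$. ∎

**Lemma A.4.** *Let $\Lambda\ge8\log(2LR)$ and $j\le\lceil e^\Lambda\rceil$. There are $\Lambda'\in\{\Lambda,L\Lambda\}$, a number $\beta\in[e^{-C\Lambda},1/2]$, and a holomorphic function $\Psi$ on $|\arg q|<\beta$ such that $\|\Psi(q)\|\le e^{C\Lambda'}$ on this sector,*
$$\sup_{q>0}\|\Psi(q)-\Phi_{q,j}\|\le Ce^{-\Lambda},\qquad\text{and}\qquad\frac{\Lambda'}\beta\le C\max\big\{L\Lambda,\sqrt{L\Lambda(j+1)}\big\}.$$

*Proof.* Let $C_*$ be a large constant, chosen in Step 1.

Suppose first that $n\le C_*L\Lambda$. The decision is a bounded function of $g_1=\sqrt q\,G_1$, with values in $L^2(W_2,\dots,W_{L+1})$. Lemma A.2 with $k=n$ and $D=j$ extends $\Phi_{q,j}$ itself. We take
$$\Lambda'=L\Lambda,\qquad\beta=\tfrac12\min\big\{1,\sqrt{L\Lambda/(j+1)}\big\}.$$

Suppose now that $n>C_*L\Lambda$, and take
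$$\Lambda'=\Lambda,\qquad\beta=\tfrac12\min\big\{1/L,\sqrt{\Lambda/(j+1)}\big\}.$$
Fix a reference value $q_0>0$. For $2\le l\le L+1$, put
$$D_l=\Big\lceil\frac{C_1\Lambda}{p_l(q_0)\beta^2}\Big\rceil,$$
and let $\Pi_l$ project onto degrees at most $D_l$ in $W_l$. For real $q>0$, define
$$\Psi^{q_0}(q)=\Pi_2\cdots\Pi_{L+1}(\mathbb I_{\mathcal T}\Phi_q).$$
Its norm is at most $1$.

*Step 1: approximation for $q\ge q_0/2$.* Let $Y=(I-\Pi_l)\Phi_q$, and use the coupling of Lemma A.3 with $\vartheta=\beta$. By (A.1), the part of $Y$ of degree $j$ in $G_1$ satisfies
$$\rho_1^j\|Y_j\|^2\le\mathbb E\,Y(G_1,W_2,\dots)\,Y(G_1',W_2,\dots).$$
Condition on everything before layer $l$. The two factors are functions of $W_lv_l$ and $W_lv_l'$, with values in the $L^2$ space of the later weights. They have norm at most $1$ and contain only degrees above $D_l$. A second use of (A.1) bounds the right side by $\mathbb E|\rho_l|^{D_l}$.

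We have $p_l(q)\ge p_l(q_0)/2$ and $\rho_1^{-j}\le e^\Lambda$. Lemma A.3 therefore gives
$$\|Y_j\|^2\le e^\Lambda\big(e^{-cC_1\Lambda}+CLe^{-cC_*\Lambda}\big).$$
The projections commute, so the total error is at most $\Pr(\mathcal T^c)^{1/2}$ plus the sum of these $L$ norms. Choose $C_1$ and $C_*$ large. Then the part of $\Psi^{q_0}(q)-\Phi_q$ of degree $j$ has norm at most $e^{-\Lambda}$.

*Step 2: holomorphic extension.* Let $|\arg q|<\beta$. Formula (A.4) still defines $Q_l$ and $v_l$ from the real vectors $G_k$, and every $Q_l$ stays in the sector.

We define functions $u^{(l)}[\chi_1,\dots,\chi_{l-1}]$ from the last layer downwards. Let $u^{(L+1)}$ be $\mathbb I_{\mathcal T}$ times the truncation of $\mathbb I(\sqrt{Q_{L+1}}\,G>\tau)$ to degrees at most $D_{L+1}$, extended by Lemma A.2. For $l\le L$, let $u^{(l)}$ be the truncation to degrees at most $D_l$ of
$$G_l\mapsto\mathcal I_{v_{l+1}}\,u^{(l+1)}\big[\chi_1,\dots,\chi_{l-1},\,|\psi(G_l)|^2/n\big].$$
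No truncation is made at $l=1$.

The event $\mathcal T$ depends only on the $\chi_k$, and the $v_l$ are bounded. Thus each step is holomorphic in $q$. For real $q$, the operator $\mathcal I_{v_l}$ substitutes $W_lv_l$ for $G_l$, and the truncation is $\Pi_l$. Hence $u^{(1)}$ extends $\Psi^{q_0}$.

We now bound its norm on $\mathcal T$. The angles $\beta_l=|\arg Q_l|$ are nonincreasing in $l$. For nonreal $q$, the law of sines gives
$$1\le|v_l|^2=\frac{|Q_l-b_l^2|+b_l^2}{|Q_l|}=\frac{\sin\beta_l+\sin(\beta_{l-1}-\beta_l)}{\sin\beta_{l-1}}\le1+\beta_l(\beta_{l-1}-\beta_l).$$
Put $\lambda=1+|q|/q_0$. The comparison of coefficients on $\mathcal T$ gives
$$\beta_l\le\tan\beta_l\le C\beta\,p_l(|q|)\le C\beta\,p_l(q_0)\,\lambda .$$
Thus $D_l\beta_l\le C\Lambda\lambda/\beta$, and the sum over layers telescopes:
$$\sum_{l=2}^{L+1}D_l\beta_l(\beta_{l-1}-\beta_l)+D_{L+1}\beta_{L+1}^2\le C\Lambda\lambda .$$
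Truncations are contractions. Iterating (A.2) and applying Lemma A.2 at the last layer, we get
$$\|\Psi^{q_0}(q)\|\le\sup_{\chi\in\mathcal T}\Big(\|u^{(L+1)}[\chi]\|\prod_{l=2}^{L+1}|v_l|^{D_l}\Big)\le e^{C_2\Lambda(1+|q|/q_0)}.$$

*Step 3: averaging over $q_0$.* Let $N=C_3\Lambda$, with $C_3\ge4C_2$ large, and put $w(x)=N^Nx^Ne^{-Nx}/\Gamma(N)$. Define $\Psi(q)$ as the part of degree $j$ of
$$\int_0^\infty w(q/q_0)\,\Psi^{q_0}(q)\,\frac{dq_0}{q_0}.$$
The measure $w(x)\,dx/x$ is a gamma law with mean $1$. It gives mass at most $e^{-cN}$ to $(0,1/2)$, so Step 1 proves the approximation for real $q$.

For complex $q$ and $x=|q|/q_0$, we have $|w(q/q_0)|\le w(x)e^{Nx/8}$. Step 2 then gives locally uniform convergence and
$$\|\Psi(q)\|\le e^{N/4}\int_0^\infty e^{Nx/2}w(x)\,\frac{dx}x=e^{N/4}2^N\le e^{C\Lambda}.\qquad∎$$

**Proof of Theorem 4.1.** We first remove the high degrees in (A.5). Write $\psi(u)=\lambda_1u+\lambda_2|u|$, where $\lambda_1^2+\lambda_2^2=1$. For any centered Gaussian pair $(g,g')$, symmetry removes the cross term and gives
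$$\mathbb E(\psi(g)-\psi(g'))^2\le\mathbb E(g-g')^2 .$$
Hence two runs with first-layer correlation $\rho$ have $\mathbb E(f-f')^2\le2R^2(1-\rho)$.

The output bias cancels in $f-f'$ and has density at most $R/\sqrt{2\pi}$. So the two decisions differ with probability at most $R^2\sqrt{1-\rho}$. By (A.1), this probability equals $2\sum_j(1-\rho^j)\|\Phi_{q,j}\|^2$. Taking $\rho=1-1/J$ and using Minkowski's inequality, we obtain
$$\sum_{j>J}\Big\|\int\Phi_{q,j}\otimes v^{\otimes j}\,d\nu\Big\|^2\le4R^2J^{-1/2}.\tag{A.8}$$

Let $\Lambda\ge8\log(2LR)$ and $J=\lceil e^\Lambda\rceil$. Fix $j\le J$, and take $\Psi$ from Lemma A.4. Put
$$\tilde\Psi(q)=\Psi(q)\,\frac q{q+q_*},\qquad q_*=e^{-C\Lambda'}.$$
For large $C$, this changes $\Psi$ by at most $e^{-\Lambda}$ on $[R^{-2},\infty)$.

The function $u\mapsto e^{-u/4}\tilde\Psi(e^u)$ is holomorphic on $|\operatorname{Im}u|<\beta$. It decays exponentially at both ends of this strip, and its $L^1$ norm on each horizontal line is at most $e^{C\Lambda'}$. Fourier inversion and a contour shift give
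$$\tilde\Psi(q)=\int k(\omega)\,q^{1/4+i\omega}\,d\omega,\qquad\|k(\omega)\|\le e^{C\Lambda'-\beta|\omega|}.$$
Consequently,
$$\Big\|\int\Phi_{q,j}\otimes v^{\otimes j}d\nu\Big\|\le Ce^{-\Lambda}+e^{C\Lambda'}\int e^{-\beta|\omega|}I_j(\omega)\,d\omega .$$

Split the integral at $|\omega|=\Omega:=C'\Lambda'/\beta$, with $C'$ large. The first bound of Lemma A.1 makes the outer contribution at most $e^{-\Lambda}$. Lemma A.4 gives $\min\{\Omega,\Omega^2/(j+1)\}\le CL\Lambda$. The second bound of Lemma A.1 therefore makes the inner contribution at most $e^{CL\Lambda}\sqrt\epsilon$.

Summing the squares over $j\le J$ and adding (A.8), we get
$$\mathbb E\,\Delta_\tau(f_W)^2\le Ce^{-\Lambda/4}+e^{CL\Lambda}\epsilon .$$
Choose $\Lambda=c\log(1/\epsilon)/L$ with $c$ small. The right side is then at most $Ce^{-\Lambda/4}$. If this $\Lambda$ is below $8\log(2LR)$, use instead $\Delta_\tau^2\le1\le(2LR)^2e^{-\Lambda/4}$. ∎

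**Proof of Proposition 4.7.** Here $q$ is constant. Apply Lemma A.1 at $\omega=0$, together with (A.5), (A.8) and $\sum_j\|\Phi_{q,j}\|^2\le1$. This gives
$$\mathbb E\Delta_\tau^2\le CR^2\big(J^2\epsilon+J^{-1/2}\big).$$
Take $J=\lceil\epsilon^{-2/5}\rceil$. The remaining claims follow because Section A.2 uses $\epsilon$ only through Theorem 4.1. ∎

### A.2 Proofs of Proposition 4.2 and Theorems 4.3 and 4.4

We need a local stability estimate that is polynomial in the depth.

**Lemma A.5.** *There is $r_0=B^{-C}$ with the following property. For each $z$, there is a random $K(z)\ge1$ with $\mathbb EK^4\le B^C$ that bounds the values, the Lipschitz constants and the backpropagation Jacobians of all $g_l$ on the parameter ball of radius $r_0$ about $W$. Moreover, for $y\in\{f,x_L\}$ and $r\le r_0^2$,*
$$\mathbb E\sup_{\|X\|\le r}|y(W+X)-y(W)-Dy(W)X|\le B^Cr^{9/8}.\tag{A.9}$$

*Proof.* Call a hidden neuron *critical* if $|g_{l,i}|\le1/(nLR)$. Given the preceding neurons, its bias makes this event have probability at most $1/(nL)$. Thus more than $N=C_1L$ neurons are critical with probability at most $e\,2^{-N}$. The integer $C_1$ is chosen below.

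*Products of Jacobians.* Given a string of $N$ bits, assign to the first $N$ critical neurons, in layer order, the slopes of $\psi$ named by the bits. All other neurons keep their own slopes. This defines diagonal matrices $M_l$ that depend only on $W_1,\dots,W_l$.

Let $\tilde W_l$ be $W_l$ without its last column. Let $y$ be determined by the earlier layers, and put $Y=\tilde W_ly$. By symmetry, $\mathbb E\,\psi'(g_{l,i})^2Y_i^2=|y|^2$. With conditional probability at least $1-Cne^{-cn/(NL)}$,
$$\sum_i\psi'(g_{l,i})^2Y_i^2\le(1+1/L)\,n|y|^2,\qquad\max_iY_i^2\le\frac{n|y|^2}{2NL}.$$
On this event, $|M_lY|^2/n\le(1+2/L)|y|^2$.

Apply this successively to the image of each basis vector, from each starting layer, for each bit string. Add the events $\chi_l\le1+1/L$ and $|G_l|^2\le2n$. Since $n\ge L^4$, the total failure probability is at most $C2^{-N}$, where $C$ may depend on $C_1$.

Outside the failure event, some $J=B^C$ bounds every $|g_l(W)|$ and every product of consecutive matrices $a_l\tilde W_lM_{l-1}/\sqrt n$. By convexity in each slope, the bound persists when the critical neurons take any intermediate slopes.

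*The Lipschitz bound.* For $W',W''$ in the ball, put $e_l=g_l'-g_l''$, and let $M_{l-1}$ contain the secant slopes. Then
$$e_l=\frac{a_l}{\sqrt n}\tilde W_lM_{l-1}e_{l-1}+\frac{a_l}{\sqrt n}(\tilde W''_l-\tilde W_l)M_{l-1}e_{l-1}+(W_l'-W_l'')(a_lx'_{l-1},b_l).$$
Only the last term occurs for $l=1$. Set $K_0=CLR^2J^2$ and $r_0\le1/(2nLRK_0)$.

Suppose the earlier layers are $K_0$-Lipschitz on the ball. Then only their critical neurons can change sign, and the last two terms have norm at most $CR^2J\|W'-W''\|$. Unrolling the recursion shows that layer $l$ is $K_0$-Lipschitz too. The same recursion bounds the backpropagation Jacobians.

On the failure event, use the crude bound
$$K\le B^C(1+|G_1|)\prod_{l\ge2}\big(2+2\|W_l\|_{\rm op}/\sqrt n\big)^2 .$$
Its eighth moment is at most $B^CC^L$, with constants independent of $C_1$. For large $C_1$, Cauchy–Schwarz gives $\mathbb EK^4\le B^C$.

*The remainder.* Suppose all $|g_{l,i}|>K\sqrt r$. Then no sign changes within distance $\sqrt r$, so $y$ is a polynomial of degree at most $L+1$ along each line in that ball. Markov's inequality for polynomials bounds its second derivative by $CL^2K/\sqrt r$. The remainder is thus at most $CL^2Kr^{3/2}$.

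The complementary event has probability at most $\Pr(K>r^{-1/4})+nLRr^{1/4}\le B^Cr^{1/4}$. On it the remainder is at most $CKr$. Cauchy–Schwarz proves (A.9). ∎

**Proof of Proposition 4.2.** We have $F(W)=\int\phi'(\tau)\Delta_\tau(f_W)\,d\tau$ and
$$\mathbb E|\Delta_\tau|\le\min\{CLR\,\epsilon^{c/L},\,2R^2/\tau^2\}.$$
Hence $\mathbb E|F|\le B^C\delta$, where $\delta=\epsilon^{c/L}$ with a smaller $c$.

Let $V$ be an independent copy of $W$, and put $W_\theta=W\cos\theta+V\sin\theta$. This has the same law as $W$. For fixed $z$, the network sees $W_1$ only through $W_1v$, so it depends on at most $B^C$ Gaussian coordinates. Let $Y=\|W\|+\|V\|$ in these coordinates. Then
$$\|W_\theta-W\|\le\theta Y,\qquad\|W_\theta-W-\theta V\|\le\theta^2Y .$$

On $\{Y\le\theta^{-1/20}\}$, apply (A.9) with $r=\theta^{19/20}$, together with $|\phi''|\le1$. The complement has probability at most $B^C\theta^4$, and there we use Cauchy–Schwarz. For $\theta\le B^{-C}$, this gives
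$$\mathbb E\big|\phi(f_{W_\theta}(z))-\phi(f_W(z))-\theta\langle\nabla_W\phi(f_W(z)),V\rangle\big|\le B^C\theta^{21/20}.$$
Integrating against $\nu$ and then over $V$, we get
$$\theta\sqrt{2/\pi}\;\mathbb E\|\nabla F\|\le2\,\mathbb E|F|+B^C\theta^{21/20}.$$
The choice $\theta=B^{-C}\sqrt\delta$ gives $\mathbb E\|\nabla F\|\le B^C\delta^{1/40}$. ∎

**Proof of Theorem 4.3.** Let $\bar W^t$ follow the same recursion without the gradient. Each of its layers is a standard Gaussian matrix multiplied by a number in $[1,\sqrt{1+1/L}]$. Absorbing these numbers into the scales leaves them $2R$-regular. Theorem 4.1 and Proposition 4.2 therefore apply to $\bar W^t$ for every $t$.

The total variation distance between $N(g,\varsigma^2I)$ and $N(0,\varsigma^2I)$ is at most $|g|/\varsigma$. Couple the two processes maximally for as long as they agree. Then
$$\Pr(W^T\ne\bar W^T)\le\sum_{t<T}\frac{\mathbb E\|\nabla F(\bar W^t)\|}\varsigma\le\frac T\varsigma\,B^C\epsilon^{c/L}.$$
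Combine this with $|\Delta_\tau|\le1$ and Theorem 4.1 for $\bar W^T$. ∎

**Proof of Theorem 4.4.** Write $U$ for the hidden weights and $w$ for the last layer. Put $y_U=(a_{L+1}x_L,b_{L+1})$ and $H(U)=\int y_U\,d\nu$. Then
$$\mathrm{CE}=\int\log\big(2\cosh(w^\top y_U/2)\big)\,d\mathbb M-\tfrac14w^\top H(U).\tag{A.10}$$
Apply Proposition 4.2 with $\phi$ the identity and an auxiliary Gaussian last layer. Since $F=w^\top H(U)$, it gives
$$\mathbb E|H(U^0)|+\mathbb E\|DH(U^0)\|_{\rm op}\le B^C\delta,\qquad\delta=\epsilon^{c/L}.$$
We may assume that $\delta\le B^{-C}$ for a large $C$, since otherwise the claim concerns only $t=0$.

Put $r=\delta^{8/9}$. By Lemma A.5, Fubini's theorem and Markov's inequality, there is $A=B^C$ such that, with probability at least $0.99$,
$$|H(U)|\le A\delta,\qquad\int\|Dy_U\|\,d\mathbb M\le A,\qquad\int|y_U|^2d\mathbb M\le2002R^2$$
whenever $\|U-U^0\|\le r$. The first bound uses (A.9) and $r^{9/8}=\delta$. The last uses $\mathbb E|y_{U^0}|^2\le R^2$ and the Lipschitz bound.

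For such $U$, the first term of (A.10) is convex in $w$, is minimized at zero, and has Hessian at most $501R^2I$. A permitted gradient step on this term does not increase $|w|$. As long as $U^t$ stays in the ball, we therefore have
$$|w^{t+1}|\le|w^t|+A\delta,\qquad\|U^{t+1}-U^t\|\le BA|w^t| .$$
Thus $|w^t|\le At\delta$ and $\|U^t-U^0\|\le BA^2t^2\delta$.

By induction, $U^t$ stays in the ball for $t\le B^{-C}\delta^{-1/18}$. In this range, $\int|f_{W^t}|\,d\mathbb M\le CR\,|w^t|\le\delta^{1/2}$. The bound on the cross-entropy follows from (A.10). ∎

### A.3 Proofs of Theorem 4.5 and Corollary 4.6

**Proof of Theorem 4.5.** Put $u_i=\frac12+\frac i{2m}$.

*Step 1: the sigmoid IPM.* A unit projection of the uniform law on $\{|z|^2=u\}$ has density
$$p_u(y)=c_mu^{-1/2}(1-y^2/u)_+^{(m-3)/2},\qquad c_m\le\sqrt m .$$
Let $|y|\le1/4$, and let $u$ be complex and within distance $1/4$ of $[1/2,1]$. Then $p_u(y)$ is holomorphic in $u$. It is bounded by $2\sqrt m$, because $|1-y^2/u|\le1$.

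Up to sign, the projected density of $\nu$ is $2^{1-m}$ times the $m$-th finite difference of $p_u(y)$ with step $1/(2m)$. Cauchy's estimate bounds it by
$$2^{1-m}(2m)^{-m}\cdot2\sqrt m\,m!\,4^m=4\sqrt m\;m!/m^m .$$
Each group gives mass at most $2e^{-m/32}$ to $|y|>1/4$. Hence every halfspace has gap at most $Ce^{-cm}$.

*Step 2: the network measures length.* Add one input coordinate, with an independent Gaussian column in $W_1$. Let $z_*$ be the corresponding unit vector, which is orthogonal to all the data. Let $e$ be the direction of $x_{L-1}(z_*)$, chosen arbitrarily if that vector vanishes. Define
$$\pi(z)=\big(e^\top x_{L-1}(z),\,1\big)\big/\sqrt{Q_L}\in\mathbb R^2 .$$
This is the projection of $v_L$ onto two orthonormal directions that do not depend on $z$.

Put $b=c_0L^{-2}$ and $u=|z|^2$. At infinite width, the variances of $z$ and $z_*$ in layer $l<L$ are $u+lb^2$ and $1+lb^2$. Their correlation obeys a recursion
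$$\bar\rho_{l+1}=s_l(u)\,\kappa(\bar\rho_l)+t_l(u),\qquad s_l\le1 .$$
The functions $\bar\rho_1$, $1-s_l$ and $t_l$, and their derivatives on $[1/2,1]$, are $O(b^2)$. Since $0\le\kappa'\le1$, the function $\lambda(u)=\kappa(\bar\rho_{L-1})$ satisfies
$$|\lambda(u)-\kappa^{\circ(L-1)}(0)|+|\lambda'(u)|\le CLb^2 .$$
By (A.3), one application of $\kappa$ decreases an angle $\theta\le\pi/2$ by at least $c\theta^2$. So $\lambda\ge\max(c,1-C/L^2)$ when $c_0$ is small.

The infinite-width value of $\pi(z)$ is
$$\bar\pi(u)=\frac{\big(\lambda(u)\sqrt{u+(L-1)b^2},\ 1\big)}{\sqrt{1+u+(L-1)b^2}}=\mu(u)\big(\cos\theta(u),\sin\theta(u)\big).$$
Here $\mu\ge e^{-C/L^2}$. Also, $\cot\theta(u)$ is bounded and has derivative at least $c$. The angles $\theta_i=\theta(u_i)\in(0,\pi/2)$ are therefore $c/m$-separated.

At finite width, take $t\le c/L$. With probability at least $1-CL/(nt^2)$, the empirical second moments of $(\psi(G_l(z)),\psi(G_l(z_*)))$ are within $t$ of their conditional means in all layers. On this event the variances have error $O(Lt)$. Since $\kappa$ is $1$-Lipschitz, the correlation errors add across layers. Thus
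$$|\pi(z)-\bar\pi(u)|\le CL^2t.\tag{A.11}$$

*Step 3: a last layer with a margin.* Let $N=Cm$ be an integer, and put
$$P(\theta)=\sum_{i=0}^m(-1)^{i+1}\Big(\frac{\sin N(\theta-\theta_i)}{N\sin(\theta-\theta_i)}\Big)^2.$$
For large $C$, the separation gives $(-1)^{i+1}P(\theta_i)\ge1/2$. Moreover, $|P|\le m+1$, and $P$ contains only frequencies $2d$ with $|d|<N$.

Let $k=4NL$. In a suitable complex orthonormal basis of symmetric tensors, $(\cos\theta,\sin\theta)^{\otimes k}$ has coordinates
$$\Big(2^{-k}\binom k{k/2+d}\Big)^{1/2}e^{2id\theta},\qquad|d|\le k/2 .$$
For $|d|\le N$, their moduli are at least $ck^{-1/4}e^{-CN^2/k}$. We also have $m\le Le^{m/L}$. Hence there is a real unit tensor $\Theta$ such that
$$\langle\Theta,(\cos\theta,\sin\theta)^{\otimes k}\rangle=\gamma_0P(\theta),\qquad\gamma_0\ge L^{-C}e^{-Cm/L}.$$

Regard $\Theta$ as a Hermite polynomial of degree $k$ in two variables. By (A.6), the $k$-th Hermite coefficient $\psi_k$ of $\psi$ satisfies $|\psi_k|\ge ck^{-5/4}$, since $k$ is even. Let $\xi_i\in\mathbb R^2$ be the projection of row $i$ of $W_L$ onto the two directions of Step 2. Define a last layer with zero bias by
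$$w_i=\operatorname{sign}(\psi_k)\,\Theta(\xi_i)/\sqrt n .$$
Then $\mathbb E|w|^2=1$.

Given the earlier layers, $w^\top x_L(z)$ is an average of $n$ independent terms. Each has mean $\sqrt{Q_L}\,|\psi_k|\,\langle\Theta,\pi(z)^{\otimes k}\rangle$. Each has second moment at most $CkQ_L$, because multiplication by a standard Gaussian coordinate has norm at most $2\sqrt{k+1}$ on polynomials of degree $k$.

The function $\pi\mapsto\langle\Theta,\pi^{\otimes k}\rangle$ is $k$-Lipschitz on the unit disc. We also have $\mu^k\ge e^{-Cm/L}$ and $Q_L\ge1$. By (A.11) and Chebyshev's inequality, there is $\gamma=L^{-C}e^{-Cm/L}$ such that, for every $z$ in the support of $\mathbb P_s$,
$$\Pr\big((2s-1)\,w^\top x_L(z)<\gamma\big)\le\frac{\gamma^{-C}}n,\qquad\mathbb E\,(w^\top x_L(z))^2\le Ck.\tag{A.12}$$
We take $N_*$ to be a sufficiently large power of $1/\gamma$.

*Step 4: proof of part 1.* Given the hidden layers, the degree-one Hermite term in $W_{L+1}$ gives
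$$\mathbb E\,\Delta_0^2\ge\frac1{2\pi}\,\mathbb E\Big|\int v_{L+1}\,d\nu\Big|^2.$$
Here $v_{L+1}=(x_L,1)/\sqrt{Q_{L+1}}$, with $Q_{L+1}\ge1$ and $\mathbb EQ_{L+1}\le4$. Apply (A.12), using Cauchy–Schwarz on its exceptional event. This gives $\mathbb E\int(w,0)^\top v_{L+1}\,d\nu\ge c\gamma$. Since $\mathbb E|w|^2=1$, we conclude that $\mathbb E\Delta_0^2\ge c\gamma^2$.

*Step 5: proof of part 2.* Put $w^*=20w/\gamma$. By (A.12) and Cauchy–Schwarz, $\mathbb E\,\mathrm{CE}(w^*)\le10^{-7}$. With probability at least $0.99$, we therefore have
$$\mathrm{CE}(w^*)\le10^{-4},\qquad|w^*|^2\le C\gamma^{-2},\qquad\int|(x_L,1)|^2d\mathbb M\le1000R^2 .$$
On this event, the cross-entropy is convex in the last layer and has Hessian at most $250R^2I$. Gradient descent from zero with $\eta=10^{-3}R^{-2}$ satisfies the standard bound
$$\mathrm{CE}(w^T)\le\mathrm{CE}(w^*)+\frac{|w^*|^2}{2\eta T}\le10^{-3}.$$
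Finally, each misclassification incurs loss at least $\log2$, so $\Delta_0\ge1-2\,\mathrm{CE}/\log2\ge0.99$. ∎

**Proof of Corollary 4.6.** Let $B$ be the cost of a successful adversary, so that $B\ge n\ge16$. Take $c$ from Theorem 4.4. If $\epsilon^{c/L}\ge1/16$, the lower bound is immediate. Otherwise that theorem forces $B\ge T>B^{-C}\epsilon^{-c/L}$, which gives the lower bound with a smaller $c$.

For the upper bound, apply Theorem 4.5 with $m=\lceil C\log(1/\epsilon)\rceil$. ∎
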